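# Consensus on Hypernetworks Need Not Give Consensus on Models: Spontaneous Personalization at Small Constant Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized hypernetwork aggregation (DFedHP) averages a weight generator between neighbors, on the premise that clients whose generators agree hold the same model. We show that on heterogeneous data this premise can fail however small the constant step size $\eta$ is. Gossip unbalances the product of the learnable embeddings and the first linear layer until shared parameters act as personal ones. For losses with bounded first and second derivatives in this product and the remaining parameters, we prove three forms of the effect.

First, with exact gradients, one local step, positive definite mixing and weight decay $o(\eta)$, every stable point with a bounded product has one personalized direction per embedding dimension, up to the number of directions available. Second, in continuous time, without weight decay and from a common initialization of full row rank, the parameters reach exact consensus while each client converges to its own minimizer, for convex losses with unique minimizers. Third, under the same rank condition, stochastic DFedHP separates the models by an amount independent of $\eta$ within $O(\eta^{-2}\log(1/\eta))$ expected rounds, unless it first leaves the region of nondegenerate heterogeneity. The rank condition requires an embedding dimension of at least the hidden width plus the number of weight chunks.

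## 1 Introduction

Decentralized personalized federated learning splits a model into a shared part, which neighbors average, and a personal part, which stays local. DFedHP [Li et al., 2025] generates the shared part with a hypernetwork and averages the hypernetwork and its embeddings instead. This shortens the messages. It also raises a question that direct averaging does not: does aggregating the generators aggregate the models?

The standard argument says yes. Gossip keeps the parameters within $O(\eta)$ of each other, and a Lipschitz generator passes this bound on to the models. The argument assumes that the Lipschitz constant stays bounded as $\eta\to0$.

We show that gossip itself can destroy this bound. The embeddings enter the hypernetwork through a linear layer, so one factor can be enlarged and the other shrunk without changing any model. Heterogeneous gradients drive the parameters along this symmetry. Eventually a tiny disagreement in the small factor, multiplied by the large one, gives the clients different models. The mechanism does not depend on the activation function or on any symmetry of the target network.

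Our contributions are as follows. The last three use the derivative bounds of Assumption 1 and small $\eta$.

- **A lower bound on sharpness.** Take any twice differentiable model with a rescaling symmetry, trained by decentralized gradient descent with positive definite mixing and no weight decay. At every stable point, either each client is separately stationary in the rescaled parameters, or some client has sharpness at least $(1-\lambda)/(\lambda\eta)$, where $1-\lambda$ is the spectral gap (Theorem 1).
- **What aggregation selects.** For the same iteration with weight decay $\mu\ll\eta$, at stable points with a bounded product, each embedding dimension turns one shared direction into a personal one until none is left. Weight decay of order $\eta$ restores agreement at such points (Theorem 2).
- **Complete personalization.** In continuous time, with $\mu=0$ and a common initialization of full row rank, each client becomes stationary for its own loss in the product along a sequence of times. For convex losses with unique minimizers, it converges to the result of local training (Theorem 3).
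- **The lifetime of consensus.** We treat DFedHP with its alternating local steps, bounded noise and any mixing matrix. Under the rank condition, and while the run stays in a bounded region of nondegenerate heterogeneity, the models separate on the time scale $\eta^{-2}\log(1/\eta)$ (Theorem 4).

## 2 Related Work

**Decentralized Federated Learning.** Decentralized gradient descent minimizes a penalized objective and has bias $O(\eta)$ under convexity and smoothness [Yuan et al., 2016]. Its nonconvex and stochastic analyses assume uniform smoothness [Daneshmand et al., 2020; Koloskova et al., 2020]. Decentralization and local steps have also been linked to flatter minima [Zhu et al., 2023; Gu et al., 2023]. Theorem 1 shows an opposite effect of heterogeneity. Its direction agrees with the backward error analysis of Lim et al. [2025], who find that FedAvg implicitly disperses client gradients.

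**Personalized Federated Learning.** Personalization is usually designed in, through local heads [Collins et al., 2021] or client embeddings [Shamsian et al., 2021]. Xu et al. [2026] obtain it from compatibility between data and topology. The work closest to ours is that of Zhu et al. [2018]. They factor a matrix with one gossiped and one private factor, and show that critical points have exact consensus. In our setting both factors are gossiped. Critical points with disagreement then exist, and the question is which are stable.

**Hypernetworks and Symmetry.** Generating weights chunk by chunk goes back to Ha et al. [2016]. It is known that averaging two factors differs from averaging their products [Sun et al., 2024]. That discrepancy is quadratic in the parameter disagreement and vanishes in the limit of Theorem 3(b), whereas our effect persists.

We use the conserved imbalance of Du et al. [2018], the derivative identities for symmetric losses of Kunin et al. [2021], and the rank-deficiency argument of Journée et al. [2010]. Rescaling can make a minimum sharp [Dinh et al., 2017], and centralized gradient noise tends to restore balance [Ziyin et al., 2024]. That diffusion combined with spatially varying growth rates of mean zero produces growth is classical in ecology [Cantrell and Cosner, 2003]. To our knowledge, the four theorems below are new.

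## 3 Methodology

### 3.1 Problem Setup

The hypernetwork receives $b$ embeddings in $\mathbb R^k$, one per weight chunk. They are the rows of $Z\in\mathbb R^{b\times k}$. Its first linear layer is $B\in\mathbb R^{a\times k}$. Whatever layers follow, the generated weights depend on these two matrices only through
$$Y=BZ^\top .$$
Let $w$ collect the other hypernetwork parameters, and let $v_i$ be the personal parameters of client $i\in\{1,\dots,n\}$. Put
$$r=a+b,\qquad X=\begin{pmatrix}B\\Z\end{pmatrix}\in\mathbb R^{r\times k},\qquad \varphi=(X,w),\qquad f_i(\varphi,v_i)=F_i(BZ^\top,w,v_i).$$
The intended problem is to minimize $\frac1n\sum_i f_i(\varphi,v_i)$ with one common $\varphi$. For a linear hypernetwork, $w$ is absent and $Y$ is the generated model.

With $G_i=\nabla_YF_i$, the chain rule gives $\nabla_Xf_i=M(G_i)X$. Here and below,
$$M(G_i)=\begin{pmatrix}0&G_i\\G_i^\top&0\end{pmatrix},\qquad N(G)=\frac1n\sum_iM(G_i)^2 .$$
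The matrix $N(G)$ is block diagonal, with blocks $\frac1n\sum_i G_iG_i^\top$ and $\frac1n\sum_i G_i^\top G_i$.

For families $x=(x_i)$ indexed by clients, $\bar x$ is the mean, $x_\perp=x-\bar x$, and $\langle x,y\rangle=\frac1n\sum_i\langle x_i,y_i\rangle$. Products of families are taken client by client. Matrices carry the Frobenius norm, except that Hessians and operators on families carry the operator norm.

### 3.2 Aggregation Algorithms

**DFedHP.** In each round, every client takes $K$ stochastic gradient steps on $v_i$, then $K$ on $(B_i,w_i)$, then $K$ on $Z_i$, all of size $\eta$. The family $(\varphi_i)$ is then multiplied by a mixing matrix $\mathbf W$. This is the algorithm of Li et al. [2025] with equal settings for the three phases.

**Gradient version.** With exact gradients, one simultaneous step and weight decay $\mu\in[0,1]$ on $X$, a round becomes
$$\varphi\leftarrow\mathbf W\big(\varphi-\eta\nabla_\varphi f-\eta\mu(X,0)\big),\qquad v\leftarrow v-\eta\nabla_vf.\tag{1}$$
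Whenever we use (1), we assume $\mathbf W\succ0$, as holds for lazy gossip. Set $L=\mathbf W^{-1}-I$. Then (1) is gradient descent with preconditioner $\mathrm{diag}(\mathbf W,I)$ on
$$\Phi=\frac1n\sum_if_i(\varphi_i,v_i)+\frac\mu2\|X\|^2+\frac1{2\eta}\langle\varphi,L\varphi\rangle.\tag{2}$$

**Continuous version.** This is the gradient flow of $\Phi$. In it, $1/\eta$ is the rate of gossip relative to learning.

Formula (2) already suggests the effect. Give all clients the same $w$ and first layer $sB$, and give them different embeddings $Z_i/s$. Their models do not depend on $s$, but the gossip penalty vanishes as $s\to\infty$. We will show that training exploits this.

## 4 Theoretical Analysis

**Definition 1 (Mixing Matrix).** $\mathbf W$ is symmetric and stochastic, and its norm $\lambda$ on mean-zero families is less than $1$. When $\mathbf W\succ0$, the least positive eigenvalue of $L$ is $\ell=(1-\lambda)/\lambda$.

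**Definition 2 (Stable Point).** A point is *stable* if $\nabla\Phi=0$ and $\nabla^2\Phi\succeq0$. Every other fixed point of (1) has a Jacobian eigenvalue greater than $1$.

**Definition 3 (Model Gap).** The cost of using a random peer's generated model is
$$\Delta=\frac1{n^2}\sum_{i,j}\big[F_i(Y_j,w_j,v_i)-F_i(Y_i,w_i,v_i)\big].$$
Let $\Delta_t$ and $\Delta_t'$ be its values before and after the local steps of round $t$. The *gap* of that round is $\Gamma_t=|\Delta_t|+|\Delta_t'|$.

**Assumption 1 (Smoothness).** Each $F_i$ is nonnegative and $C^2$, with $\|\nabla F_i\|\le g$ and $\|\nabla^2F_i\|\le\beta$ in the variables $(Y,w,v_i)$.

**Assumption 2 (Bounded Noise).** Stochastic gradients of $F_i$ have norm at most $g$ and are unbiased given all earlier steps of all clients.

**Assumption 3 (Nondegenerate Heterogeneity).** Call $(\bar B\bar Z^\top,\bar w,v_1,\dots,v_n)$ the *mean state*. Let $D=(\nabla_YF_i)_\perp$, evaluated at the mean state. On a closed set $\mathcal K$ of mean states, $N(D)\succeq\delta^2I$ for some $\delta>0$.

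Let $\tau$ be the first round whose mean state lies outside $\mathcal K$. Constants, including those in $O(\cdot)$ and in "small $\eta$", may depend on the dimensions, $n$, $K$, $\mathbf W$, the stated bounds and the initialization. They do not depend on $\eta$ or $\mu$.

The first theorem needs none of the three assumptions and is not restricted to hypernetworks.

**Theorem 1 (Stable Points Are Sharp).** *Let $\mu=0$. Let the $f_i$ be any $C^2$ losses such that $f_i(e^{sA}\varphi,v)=f_i(\varphi,v)$ for a symmetric matrix $A$ and all $s\in\mathbb R$.*

*(a) At every stable point, either $A\nabla_\varphi f_i=0$ for every client $i$, or*
$$\max_i\lambda_{\max}(\nabla_\varphi^2f_i)\ge\frac{1-\lambda}{\lambda\eta}.$$

*(b) If the $f_i$ are real analytic, the following holds for almost every initialization of (1). If the run eventually stays in a compact convex set on which $\max_i\|\nabla^2f_i\|<(1-\lambda)/\eta$, then it converges to a stable point at which $A\nabla_\varphi f_i=0$ for every $i$.*

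**Remark 1 (Scope).** Such symmetries occur in low-rank adapters, in query–key products, and in every hypernetwork of Section 3.1. The usual stability argument bounds sharpness from above by $O(1/\eta)$. Theorem 1 bounds it from below. Reducing $\eta$ therefore does not lead to the regime $\eta\cdot\text{sharpness}\ll1-\lambda$ on which small-bias estimates rely.

**Theorem 2 (One Personal Direction per Embedding Dimension).** *Let Assumption 1 hold, fix $R$, and let $\eta$ be small. Consider any stable point with $\max_i\|Y_i\|\le R$. Let $G_i=\nabla_YF_i(Y_i,w_i,v_i)$.*

*(a) There are subspaces $\mathcal U\subseteq\mathbb R^a$ and $\mathcal V\subseteq\mathbb R^b$ with $\dim\mathcal U+\dim\mathcal V\ge\min(k,r)$ such that, for every client $i$, every $u\in\mathcal U$ and every $u'\in\mathcal V$,*
$$\|G_i^\top u\|\le C\big(\sqrt{\mu/\eta}+\eta\big)\|u\|,\qquad \|G_iu'\|\le C\big(\sqrt{\mu/\eta}+\eta\big)\|u'\|.$$

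*(b) If $\mu\ge2g^2\eta/\ell$, then $\|X\|=O(1)$ and $\max_{i,j}\|Y_i-Y_j\|=O(\eta)$.*

**Remark 2 (Interpretation).** The intended problem constrains only the *average* of the $G_i$. By (a), when $\mu\ll\eta$, *each* client is nearly stationary for its own loss under every perturbation of $Y_i$ whose columns lie in $\mathcal U$ or whose rows lie in $\mathcal V$. This is the optimality condition for a shared basis with personal coefficients. It arises although every hypernetwork parameter is gossiped.

**Theorem 3 (Complete Personalization).** *Let Assumption 1 hold, let $\mu=0$, and let $\eta$ be small. Start the continuous version with $X_i=X^0$ for all $i$, where $X^0$ has rank $r$ (so $k\ge a+b$).*

*(a) We have $\liminf_{t\to\infty}\max_i\|\nabla_YF_i(Y_i,w_i,v_i)\|=0$.*

*(b) Suppose also that each $F_i$ depends only on $Y$, is convex, and has a unique minimizer $Y_i^*$. Then, for all $i,j$,*
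$$X_i(t)-X_j(t)\to0\qquad\text{and}\qquad Y_i(t)\to Y_i^* .$$

**Remark 3 (Faster Gossip Does Not Help).** The limit in (b) is that of purely local training, for every connected graph and every sufficiently large gossip rate. Monitoring the consensus error of the transmitted parameters would not detect this. Part (a) concerns $Y$ only, so clients may still collaborate through $w$.

We now return to DFedHP itself. Put $\alpha=K\eta$ and
$$\kappa=\inf_{\mathcal K}\big\langle D,(I+\mathbf W)(I-\mathbf W)^{-1}D\big\rangle\ \ge\ \frac{1-\lambda}{1+\lambda}\cdot\frac{r\delta^2}2 .$$
The inverse is taken on mean-zero families, and the inequality uses $2\|D\|^2=\operatorname{tr}N(D)$.

**Theorem 4 (Lifetime of Consensus in DFedHP).** *Let Assumptions 1–3 hold. Fix initial parameters, which may differ between clients, such that $\bar X^0$ has rank $r$. There are constants $c_1,c_2>0$ such that the following hold for all small $\alpha$.*

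*(a) There is a stopping time $\sigma$ with*
$$\mathbb E\min(\sigma,\tau)\le\frac{2r\log(1/\alpha)}{\kappa\alpha^2}$$
*such that, on $\{\sigma<\tau\}$, the conditional expectation of $\Gamma_\sigma$ given the earlier rounds is at least $c_1$.*

*(b) If $\mathcal K$ is bounded, then with probability $1-O(\sqrt\alpha)$ we have $\Gamma_t=O(\sqrt\alpha)$ whenever*
$$\frac{\log(1/\alpha)}{1-\lambda}\le t<\min\Big(\tau,\ \frac{c_2\log(1/\alpha)}{\alpha^2}\Big).$$

For the gradient version, the rank condition can be dropped at the price of the time bound.

**Corollary 1 (Any Embedding Dimension).** *Let $k\ge1$ and $\mu=0$. Let Assumptions 1 and 3 hold with analytic $F_i$ and bounded $\mathcal K$. For each bounded set of initializations there is $c_1>0$ such that, for all small $\eta$ and almost every initialization in that set, the run of (1) either leaves $\mathcal K$ or has $\Gamma_t\ge c_1$ at some round $t\ge\log(1/\eta)/(1-\lambda)$.*

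**Remark 4 (Comparison).** If $Y$ is gossiped directly, Assumptions 1–2 give $\Gamma_t=O(\alpha)$ at all times after the initial mixing. The separation is thus caused by the factorization. Li et al. [2025] choose $\alpha$ of order $T^{-1/2}$ for $T$ rounds, which lies in the time window of (b). Under our assumptions, enlarging that step by a factor of order $\sqrt{\log T}$ already reaches (a). The proofs are in the Appendix.

## 5 An Example

Logistic losses with label shift give a simple instance. Let
$$F_i(Y)=\sum_{j,l}\log(2\cosh Y_{jl})-\langle C_i,Y\rangle,$$
where the entries of $C_i$ lie in $(-1,1)$. These losses are analytic and strictly convex, have unique minimizers, and satisfy Assumption 1. Here $D_i=\bar C-C_i$ is constant. So Assumption 3 holds on the whole space for generic $C_i$ once $(n-1)\min(a,b)\ge\max(a,b)$, and Theorem 4(a) applies with $\tau=\infty$.

When $k\ge r$, the intended solution is $\operatorname{artanh}\bar C$, taken entrywise. By Theorem 3, the continuous version sends client $i$ to $\operatorname{artanh}C_i$ instead.

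For any $k$ and $\mu>0$, the function $\Phi$ is coercive, so stable points exist. Pairing $\nabla\Phi=0$ with $X$ gives $\langle G,Y\rangle\le0$. Convexity then gives $\sum_iF_i(Y_i)\le\sum_iF_i(0)$. Hence Theorem 2 applies to all stable points, with $R$ independent of $\eta$ and $\mu$.

## 6 Conclusion

Under the stated conditions, gossiping a hypernetwork together with its embeddings selects a personalized solution. A smaller step size postpones this outcome but does not remove it. At stable points of the gradient version, the relevant control is weight decay, with a transition at $\mu$ of order $\eta$.

Two questions remain open. We have not proved Theorems 3 and 4 for $k<a+b$; for those dimensions we have Theorems 1 and 2 and Corollary 1. We also do not describe the discrete iteration after the models separate, when it may oscillate.

## Appendix

### A. Two Lemmas and the Proof of Theorem 1

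Write $M=(M(G_i))_i$ and $Q=L/\eta+\mu I$, with $Q$ acting on the client index. Diagonalizing $Q$ gives
$$\|x_\perp\|\le\frac\eta\ell\|Qx\|,\qquad\langle x_\perp,Qx_\perp\rangle\le\frac\eta\ell\|Qx\|^2,\qquad\|Qx\|^2\le\|Q\|\langle x,Qx\rangle.\tag{3}$$

**Lemma 1.** *Let $A$ generate a symmetry as in Theorem 1. If $\mu>0$, let it act only on $X$. At a stable point put*
$$\xi=A\varphi,\qquad H=(\nabla_\varphi^2f_i)_i,\qquad e=\langle\xi_\perp,Q\xi_\perp\rangle,\qquad h=\langle\xi_\perp,H\xi_\perp\rangle.$$
*Then*
$$2e^2\le(e+\mu\|\bar\xi\|^2)(e+h).\tag{4}$$

*Proof.* Differentiating the invariance in $s$ gives $\langle A\varphi,\nabla_\varphi f_i\rangle=0$. Differentiating this in $\varphi$ gives $H\xi=-A\nabla_\varphi f$. Criticality gives $A\nabla_\varphi f=-Q\xi$. Hence $H\xi=Q\xi$.

On families with values in the range of $A$, the Hessian form of $\Phi$ is that of $Q+H$. Its values on the pairs $(\xi,\xi)$, $(\xi,\xi_\perp)$ and $(\xi_\perp,\xi_\perp)$ are $2(e+\mu\|\bar\xi\|^2)$, $2e$ and $e+h$. The form is positive semidefinite, so Cauchy–Schwarz gives (4). ∎

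**Lemma 2.** *For any $\mu\ge0$, if $Q+M\succeq0$ then $N(G)\preceq\mu\|Q\|I$.*

*Proof.* Fix a unit vector $u\in\mathbb R^a$. Apply Cauchy–Schwarz for $Q+M$ to the constant family $(u,0)$ and the family $(0,G_i^\top u)$. This gives $\|G^\top u\|^4\le\mu\|Q\|\,\|G^\top u\|^2$. The other diagonal block is treated in the same way. ∎

**Proof of Theorem 1(a).** If $e=0$, then $\xi_\perp=0$, so $A\nabla_\varphi f=-L\xi/\eta=0$. Otherwise (4) gives $h\ge e\ge(\ell/\eta)\|\xi_\perp\|^2>0$. ∎

**Proof of Theorem 1(b).** We use two published results.

- A bounded sequence converges if, for an analytic $\Phi$ and some $c>0$, it satisfies $\Phi(x^t)-\Phi(x^{t+1})\ge c\|\nabla\Phi(x^t)\|\|x^{t+1}-x^t\|$, and it moves only when $\Phi$ decreases [Absil et al., 2005].
- Suppose the Jacobian of a $C^1$ local diffeomorphism at a fixed point has an eigenvalue of modulus greater than $1$. Then the points whose forward orbits stay in a sufficiently small neighborhood form a null set [Shub, 1987]. We apply this as in Lee et al. [2019].

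Let $P=\mathrm{diag}(\mathbf W,I)$, and let $d=-\eta P\nabla\Phi$ be a step inside the given convex set. There $\eta\nabla^2\Phi\preceq P^{-1}$, so the step decreases $\Phi$ by at least $\langle d,P^{-1}d\rangle/(2\eta)$. By the first result, the run converges to a fixed point.

At that point the Jacobian $P(I-\eta\nabla^2f)$ is invertible. The Jacobian determinant is therefore a nonzero analytic function and vanishes only on a null set. So preimages of null sets under (1) are null.

Cover the fixed points that have invertible Jacobian and are not stable by countably many neighborhoods from the second result. The initializations converging to any of them form a null set. For every other initialization the limit is stable. Part (a) then applies, since $1-\lambda\le\ell$. ∎

### B. Proof of Theorem 2

For $c\in\mathbb R^k$, consider the family $x=Xc=(p,q)$, where $p=Bc$ and $q=Zc$. Criticality says that $Qx=-Mx$. Thus
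$$Qp=-Gq,\qquad Qq=-G^\top p,\qquad\text{and so}\qquad\langle p,Qp\rangle=\langle q,Qq\rangle.\tag{5}$$
By (3),
$$\max_i\|x_i-\bar x\|\le C\eta\|x\|.\tag{6}$$
In particular, $\|\bar x\|$ and every $\|x_i\|$ are within a factor $2$ of $\|x\|$. Put $\zeta=\sqrt{\mu/\eta}+\eta$. We first prove
$$\|MXc\|\le C\zeta\|Xc\|\qquad\text{for every }c\in\mathbb R^k.\tag{7}$$

**Step 1: the imbalance.** Let $\Omega=B_1^\top B_1-Z_1^\top Z_1$. Let $c$ be a unit eigenvector with eigenvalue $\nu\ge0$. Pairing $\Omega c=\nu c$ with $Z_1^\top q_1$ gives
$$\nu\|q_1\|^2+\|Z_1^\top q_1\|^2=p_1^\top Y_1q_1\le R\|p_1\|\|q_1\|.$$
Also $\|Z_1^\top q_1\|\ge\|q_1\|^2$ and $\|p_1\|^2=\nu+\|q_1\|^2$. If $\|q_1\|^2\ge\nu$, these imply $\|q_1\|^2\le\sqrt2R$. Therefore
$$\nu\|q_1\|\le R\|p_1\|,\qquad\|X_1c\|^2\le3|\nu|+3R.\tag{8}$$
For $\nu<0$, the same holds with $|\nu|$ and with $p,q$ exchanged. Call an eigenvalue *small* if $|\nu|\le c_0/\eta$, and *large* otherwise.

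**Step 2: small eigenvalues.** Let $c$ be a unit vector in the span of the eigenvectors with small eigenvalues. By (6) and (8), $\max_i\|x_i\|^2\le C(c_0/\eta+R)$.

Apply Lemma 1 to the symmetry $(B,Z)\mapsto(Be^{scc^\top},Ze^{-scc^\top})$. Here $\xi=(pc^\top,-qc^\top)$. The first-order change in $Y_i$ along $\xi_\perp$ is $p_{\perp,i}q_i^\top-p_iq_{\perp,i}^\top$. Hence
$$h\le\big(\beta\max_i\|x_i\|^2+g\big)\|x_\perp\|^2\le\frac{\ell}{3\eta}\|x_\perp\|^2\le\frac e3,$$
provided that $c_0$, and then $\eta$, are small enough. Now (4) gives $e\le2\mu\|\bar x\|^2$, so $\langle x,Qx\rangle\le3\mu\|x\|^2$. By (3),
$$\|Mx\|^2=\|Qx\|^2\le C(\mu/\eta)\|x\|^2.$$

**Step 3: large eigenvalues.** Let $c$ be a unit eigenvector with $\nu>c_0/\eta$; the negative case is symmetric. By (6) and (8), $\|q\|\le C\eta\|x\|$, and so $\|Gq\|\le C\eta\|x\|$. By (3) and (5),
$$\|G^\top p\|^2\le\|Q\|\langle p,Qp\rangle\le\|Q\|\Big(\mu\|p\|^2+\frac\eta\ell\|Gq\|^2\Big)\le C\zeta^2\|x\|^2.$$

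**Step 4: general directions.** Write $c=c'+\sum_jt_jc^{(j)}$. Here $c'$ lies in the span used in Step 2, and the $c^{(j)}$ are orthonormal eigenvectors with large eigenvalues $\nu_j$. Then
$$|t_j\nu_j|=|\langle c^{(j)},\Omega c\rangle|\le\|X_1c^{(j)}\|\,\|X_1c\|.$$
By (8), $\|X_1c^{(j)}\|^2\le4|\nu_j|$ for small $\eta$. Hence $\|t_jX_1c^{(j)}\|\le4\|X_1c\|$, and consequently $\|X_1c'\|\le(4k+1)\|X_1c\|$. Summing the bounds from Steps 2 and 3 proves (7).

**Step 5: counting directions.** Suppose $\bar X$ has rank $k$. By (6) and (7), $y^\top N(G)y\le C\zeta^2\|y\|^2$ on its $k$-dimensional column space. By the min–max principle, $N(G)$ has $k$ eigenvalues at most $C\zeta^2$.

Otherwise, (6) provides a unit vector $c$ with $X_ic=0$ for all $i$. A perturbation $(y_ic^\top)_i$ of $X$ then leaves every $Y_i$ unchanged to first order. Its Hessian form is $\langle y,(Q+M)y\rangle$. Stability and Lemma 2 show that all $r$ eigenvalues of $N(G)$ are at most $C\zeta^2$.

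In either case, take $\mathcal U$ and $\mathcal V$ to be the spans of the eigenvectors of the two diagonal blocks with eigenvalues at most $C\zeta^2$. This proves (a).

**Part (b).** By (3) and (5), for every $c$,
$$\mu\,\big|\|p\|^2-\|q\|^2\big|\le\frac{\langle x,Lx\rangle}\eta\le\frac{\eta g^2}\ell\|x\|^2\le\frac\mu2\|x\|^2.$$
Thus $\|p\|,\|q\|\ge\|x\|/2$. By (6), both $\|p_1\|$ and $\|q_1\|$ lie between $\|x\|/3$ and $2\|x\|$. Now (8) bounds every $|\nu|$ by $6R$, and hence $\|X_1\|^2$ by $21kR$. Finally, (6) gives $X_i-X_j=O(\eta)$, and so $Y_i-Y_j=O(\eta)$. ∎

### C. Proof of Theorem 3

The flow satisfies
$$\dot X=-(L/\eta+M)X.\tag{9}$$
Given $M(t)$, this equation is linear and acts on each column separately. After an orthogonal change of basis in $\mathbb R^k$, all but $r$ columns of $X^0$ vanish, and they remain zero. So we may assume $k=r$.

Let $\omega(t)$ be the speed of $(X,w,v)$. Since $\dot\Phi=-\omega^2$ and $\Phi\ge0$, we have $\int_0^\infty\omega^2<\infty$. The flow therefore exists for all time, and $\|X(t)\|=O(\sqrt t)$ for $t\ge1$. We will show that a persistent nonzero client gradient would force faster growth.

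**Step 1: the determinant stays bounded below.** While $\bar X$ is invertible, write $X_i=(I+E_i)\bar X$, so that $\bar E=0$ and $E(0)=0$. With $J=\frac1n\sum_iM_i(I+E_i)$, equation (9) gives
$$\dot{\bar X}=-J\bar X,\qquad\dot E=-LE/\eta-M(I+E)+(I+E)J.$$
Each $M_i$ is symmetric and has trace zero. Hence, while $\|E\|\le1$,
$$\frac d{dt}\log|\det\bar X|=-\langle M,E\rangle,\qquad\frac d{dt}\frac{\|E\|^2}2=-\frac{\langle E,LE\rangle}\eta-\langle M,E\rangle+O(\|E\|^2).$$
The second identity keeps $\|E\|\le C\eta$. Then $J$ stays bounded and $\bar X$ stays invertible. Subtracting the two identities gives
$$\frac d{dt}\Big(\log|\det\bar X|-\frac{\|E\|^2}2\Big)\ge\Big(\frac\ell\eta-C\Big)\|E\|^2\ge0.$$
So $|\det\bar X(t)|\ge|\det X^0|$, and
$$\|\bar X(t)^{-1}\|=O(t^{(r-1)/2}).\tag{10}$$

**Step 2: long windows with little motion.** Put $\psi=(1+\|X\|)\omega$. Hardy's inequality gives $\int_1^\infty\|X\|^2t^{-2}dt<\infty$. By Cauchy–Schwarz, $\int_1^\infty\psi(t)\,t^{-1}dt<\infty$.

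It follows that, for all $\Lambda,\varepsilon>0$, there are arbitrarily large $t$ with
$$\int_t^{t+\Lambda\log t}\psi\le\varepsilon.\tag{11}$$
If not, take consecutive windows $t_{j+1}=t_j+\Lambda\log t_j$. Since $t_j=O(j\log j)$, the integral of $\psi/t$ would be at least $\sum_j\varepsilon/t_{j+1}=\infty$.

By Assumption 1, $M$ varies by at most $C\varepsilon$ on a window satisfying (11).

**Step 3: the growth rate on such a window.** Let $-s$ be the least eigenvalue of the symmetric operator $S=L/\eta+M(t)$ on $(\mathbb R^r)^n$. We have $s\le g$, and testing on a constant family $(u,0)$ shows that $s\ge0$. We claim that, for large $t$,
$$s\le\max(C'\varepsilon,\ 4r/\Lambda).\tag{12}$$

Assume $s>C'\varepsilon$. A unit eigenvector $y$ for $-s$ satisfies $Ly/\eta=-(M+s)y$, so $\|y_\perp\|\le C\eta$. Consider
$$x(t')=X(t')\bar X(t)^{-1}\bar y,$$
which solves the linear equation (9). Since $x_i(t)=(I+E_i)\bar y$, we have $\langle x(t),y\rangle\ge1/2$ and $\|x(t)\|\le2$.

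The operator $S$ has $nr$ eigenvalues. So some eigenvalue $-m\le-s/2$ has no other eigenvalue within $\gamma=s/(2nr)$ above it. Let $\Pi$ project onto the eigenvalues at most $-m$. Put $\rho_1=\|\Pi x\|$ and $\rho_2=\|(I-\Pi)x\|$. On the window,
$$\dot\rho_1\ge m\rho_1-C\varepsilon(\rho_1+\rho_2),\qquad\dot\rho_2\le(m-\gamma)\rho_2+C\varepsilon(\rho_1+\rho_2).$$
For large $C'$, these inequalities preserve the cone $\rho_2\le4\rho_1$, which contains $x(t)$. Inside the cone, $\dot\rho_1\ge s\rho_1/4$.

At the end of the window, therefore, $\|x\|\ge\frac12t^{\Lambda s/4}$. But (10) gives $\|x\|=O(t^{r/2})$. This proves (12).

**Step 4: conclusion.** Lemma 2, with $s$ in place of $\mu$, gives
$$N(G(t))\preceq s\,(s+\|L\|/\eta)\,I.$$
Keep $\eta$ fixed, and let $\varepsilon\to0$ and $\Lambda\to\infty$. Then $G\to0$ uniformly along a sequence of windows tending to infinity. This proves (a).

For (b), each $F_i$ has bounded sublevel sets, so $Y$ is bounded. In each of these windows choose a time at which $\psi\le\varepsilon$. Along those times $G\to0$, so convexity gives $F_i(Y_i)\to\min F_i$. Moreover, by (9),
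$$\langle X,LX\rangle/\eta=-\langle X,\dot X\rangle-2\langle G,Y\rangle\to0.$$
Thus $\Phi\to\frac1n\sum_i\min F_i$ along these times, and hence for all $t\to\infty$ by monotonicity. Each of the nonnegative terms $F_i(Y_i)-\min F_i$ and $\langle X,LX\rangle$ therefore tends to zero. This proves (b). ∎

### D. Proofs of Theorem 4 and Corollary 1

Let $\hat G_i$ and $\hat G_i'$ be the averages of client $i$'s $K$ stochastic $Y$-gradients in the second and third phases of a round. In each phase one factor is fixed. So the local steps give exactly
$$X_i'=\Lambda_iX_i,\qquad\Lambda_i=I-\alpha A_i+\alpha^2\begin{pmatrix}0&0\\0&\hat G_i'^\top\hat G_i\end{pmatrix},\qquad A_i=\begin{pmatrix}0&\hat G_i\\\hat G_i'^\top&0\end{pmatrix}.\tag{13}$$
We write $\mathbb E_t$ for expectation given the rounds before $t$. A superscript $+$ denotes the next round.

**Step 1: parameter consensus.** Let $\rho_t=\|X_\perp^t\|/(1+\|\bar X^t\|)$. By (13), $\rho_{t+1}\le\lambda\rho_t+C\alpha$ as long as $\rho_t\le\rho_0+1$. For small $\alpha$ this condition persists by induction. The same recursion holds for $\|w_\perp\|$.

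Put $t_0=\lceil\log(1/\alpha)/(1-\lambda)\rceil$. Then $\bar X^{t}=\bar X^0+O(\alpha t_0)$ for $t\le t_0$, and for all $t\ge t_0$,
$$\|X_\perp^t\|\le C\alpha(1+\|\bar X^t\|),\qquad\|w_\perp^t\|\le C\alpha.\tag{14}$$

Let $m_t=\alpha(1+\|\bar X^t\|^2)$. By (13) and (14), every state $(Y_i,w_i,v_i)$ visited in a round $t\ge t_0$ lies within $O(m_t)$ of the mean state. So does the next mean state. In particular,
$$\Gamma_t=O(m_t),\qquad D^{t+1}=D^t+O(m_t).\tag{15}$$
Also, each stochastic gradient in the round has conditional mean equal to the corresponding gradient at the mean state, up to $O(m_t)$.

**Step 2: large factors force a gap.** Taylor expansion at the mean state gives $\Delta_t=-\langle D,Y\rangle+O(\alpha+m_t^2)$. The same holds for $\Delta_t'$ with $Y'$ in place of $Y$. From (13) and (14),
$$Y_i'-Y_i=-\alpha\big(\hat G_i\bar Z\bar Z^\top+\bar B\bar B^\top\hat G_i'\big)+O(\alpha m_t).$$
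Since $\bar D=0$, for $t_0\le t<\tau$ we obtain
$$\mathbb E_t[\Delta_t'-\Delta_t]=\alpha\big(\|D\bar Z\|^2+\|D^\top\bar B\|^2\big)+O(\alpha+m_t^2)\ge\delta^2\alpha\|\bar X\|^2-C(\alpha+m_t^2).$$

Let $\sigma$ be the first round with $\alpha\|\bar X\|^2\ge\varepsilon$, where $\varepsilon$ is a small constant. The implied constants below do not depend on $\varepsilon$, and $\alpha$ is chosen small after $\varepsilon$. Then $\sigma>t_0$, and $m_t\le3\varepsilon$ for $t\le\sigma$. Consequently
$$\mathbb E_\sigma\Gamma_\sigma\ge\delta^2\varepsilon/2=:c_1\qquad\text{on }\{\sigma<\tau\}.\tag{16}$$

**Step 3: the determinant grows.** Choose a fixed $k\times r$ matrix $\Pi$ with $\bar X^0\Pi=I$. The matrices $P_i=X_i\Pi$ follow the same linear recursion as the $X_i$. At time $t_0$ we have $\bar P=I+o(1)$ and $P_\perp=O(\alpha)$.

Write $P_i=(I+E_i)\bar P$ and $T=\frac1n\sum_i\Lambda_i(I+E_i)$. While $E=O(\alpha)$,
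$$\bar P^+=T\bar P,\qquad E^+=\mathbf W[\Lambda(I+E)]_\perp T^{-1}=\mathbf W(E-\alpha A_\perp)+O(\alpha^2).\tag{17}$$
Since $\lambda<1$, the bound $E=O(\alpha)$ and the invertibility of $\bar P$ persist.

Expand $\log\det T$ to second order. Using $\operatorname{tr}A_i=0$ and $\operatorname{tr}\bar A^2=2\langle\overline{\hat G},\overline{\hat G'}\rangle$, we get
$$\log\det T=\alpha^2\langle\hat G_\perp,\hat G_\perp'\rangle-\alpha\langle A^\top,E\rangle+O(\alpha^3).$$
For $t_0\le t<\sigma$, take the conditional expectation over the third phase first and then over the earlier phases. This gives
$$\mathbb E_t\log\det T=\alpha^2\|D\|^2-\alpha\langle M(D),E\rangle+O(\alpha^2\varepsilon).\tag{18}$$

To remove the middle term, define
$$U_t=\alpha\big\langle M(D^t),(I-\mathbf W)^{-1}E^t\big\rangle=O(\alpha^2).$$
By (15) and (17),
$$\mathbb E_tU_{t+1}-U_t=-\alpha\langle M(D),E\rangle-2\alpha^2\big\langle D,\mathbf W(I-\mathbf W)^{-1}D\big\rangle+O(\alpha^2\varepsilon).$$
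Let $V_t=\log|\det\bar P^t|-U_t$. Subtracting the last identity from (18) gives, for $t_0\le t<\min(\sigma,\tau)$ and small $\varepsilon$,
$$\mathbb E_tV_{t+1}-V_t=\alpha^2\big\langle D,(I+\mathbf W)(I-\mathbf W)^{-1}D\big\rangle+O(\alpha^2\varepsilon)\ge\frac{\kappa\alpha^2}2.$$

On the other hand, $V_{t_0}\ge-1$, and $V_t\le\frac r2\log(1/\alpha)+C$ for $t\le\sigma$. Optional stopping at bounded times, followed by monotone convergence, yields
$$\mathbb E\min(\sigma,\tau)\le t_0+\frac{r\log(1/\alpha)+C}{\kappa\alpha^2}.$$
Together with (16), this proves Theorem 4(a).

**Step 4: separation is not faster.** Put $\Omega=\bar B^\top\bar B-\bar Z^\top\bar Z$ and $Y_0=\bar B\bar Z^\top$. Before $\tau$, the matrix $Y_0$ is bounded. Since $\|\bar X^\top\bar X\|^2=\|\Omega\|^2+4\|Y_0\|^2$, we have $\|\bar X\|^4\le C(1+\|\Omega\|^2)$.

Let $\Theta=\frac1n\sum_i(\hat G_i-\hat G_i')$. By (13) and (14),
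$$\Omega^+=\Omega-\alpha\big(\bar B^\top\Theta\bar Z+\bar Z^\top\Theta^\top\bar B\big)+O\big(\alpha^2(1+\|\bar X\|^2)\big).$$
Therefore
$$\|\Omega^+\|^2=\|\Omega\|^2-4\alpha\langle\Theta,\bar B\Omega\bar Z^\top\rangle+O\big(\alpha^2(1+\|\bar X\|^4)\big).$$
Here $\mathbb E_t\Theta=O(m_t)$, and
$$\bar B\Omega\bar Z^\top=\bar B\bar B^\top Y_0-Y_0\bar Z\bar Z^\top=O(\|\bar X\|^2).$$
Hence, for $t_0\le t<\tau$,
$$\mathbb E_t\big[1+\|\Omega^+\|^2\big]\le(1+C\alpha^2)\big(1+\|\Omega\|^2\big).$$

So $(1+C\alpha^2)^{-t}(1+\|\Omega^t\|^2)$, stopped at $\tau$, is a nonnegative supermartingale. Take $c_2=1/(2C)$. By the maximal inequality, $1+\|\Omega^t\|^2\le1/\alpha$ throughout the range in (b), except with probability $O(\alpha\cdot\alpha^{-1/2})$. On this event $m_t=O(\sqrt\alpha)$, and (15) proves Theorem 4(b). ∎

**Proof of Corollary 1.** Iteration (1) has the form (13) with $\alpha=\eta$ and $\hat G_i=\hat G_i'=G_i$, without the quadratic term. Steps 1 and 2 used neither that term nor the rank condition. So (16) holds, and it remains to show that the initializations with $\sigma=\tau=\infty$ form a null set.

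Such a run eventually stays in a compact convex set on which $\max_i\|X_i\|^2\le C\varepsilon/\eta$. On that set, for small $\varepsilon$ and $\eta$,
$$\|\nabla^2f_i\|\le\beta(1+\|X_i\|^2)+g<(1-\lambda)/\eta.$$
By Theorem 1(b), outside a null set of initializations the run converges to a stable point.

At that point the mean state lies in $\mathcal K$, and each client's state is within $O(\varepsilon)$ of it. Thus the $Y_i$ are bounded, and for small $\varepsilon$,
$$N(G)\succeq N(G_\perp)\succeq\tfrac14\delta^2I.$$
But Theorem 2(a) with $\mu=0$ gives $N(G)$ an eigenvalue of size $O(\eta^2)$. This is a contradiction for small $\eta$. ∎
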